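# Online Budgeted Maximum Coverage with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Online Budgeted Maximum Coverage (OBMC), sets with costs arrive online. An algorithm, which may irrevocably drop sets, has to keep within its budget a collection that covers as much weight as possible. Rawitz and Rosén showed that no deterministic algorithm has a bounded competitive ratio, whereas a randomized algorithm can be $O(1)$-competitive in expectation. We ask what ratio can be guaranteed *with probability $1-\delta$* against an oblivious adversary.

We prove that, as $\delta\to0$, the best such ratio $R$ satisfies $R\ln R=1/\delta\pm O(1/\sqrt\delta)$. For sufficiently large $\rho$ and $R$, the least possible probability of exceeding ratio $R$, among algorithms that are $\rho$-competitive in expectation, is $\Theta(1/(R\min\{\rho\ln\rho,\ln R\}))$. We also show that $\mathbb E[\mathrm{OPT}/\mathrm{ALG}]$, unlike $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$, cannot be kept bounded. On inputs with $\min\{\Delta,\frac1{1-r}\}\le D$ its optimal worst-case value is $(1+o(1))\ln D/\ln\ln D$. Here $\Delta$ is the largest weight of a set (elements weigh at least 1), and $r$ is the largest fraction of the budget taken by one set. Our lower bounds use disjoint sets, so these results hold for Removable Online Knapsack as well. The algorithms extend to monotone submodular objectives.

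**Keywords:** budgeted coverage, online algorithms, preemption, tail bounds, removable online knapsack

## 1 Introduction

The input to Online Budgeted Maximum Coverage (OBMC) is a sequence of subsets of a weighted ground set, each with a cost. An online algorithm holds a collection of these sets whose total cost never exceeds a budget, and its gain is the weight of their union. It may discard a set at any time, but it may acquire a set only on arrival. When the sets are pairwise disjoint, the problem is Removable Online Knapsack (ROK).

Rawitz and Rosén [17], who introduced OBMC, found a wide gap between deterministic and randomized algorithms. The deterministic ratio is $\Theta(\Delta)$ in terms of the largest weight $\Delta$ of a set. It is $\Theta(\frac1{1-r})$ in terms of the largest fraction $r$ of the budget that a set takes. In contrast, a random choice between two deterministic algorithms is 8-competitive in expectation.

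The latter guarantee says little about a single run. An algorithm that chooses between two deterministic algorithms runs one of them with probability at least $1/2$, and the ratio of that one is unbounded. Offline, one would repeat the algorithm and return the best outcome. Online this is impossible, because the copies would have to share one budget.

It is thus unclear whether *any* bounded ratio can be guaranteed with probability, say, $0.99$, even for ROK. In this paper we show that it can, and we determine how the best ratio grows as the probability approaches 1.

### 1.1 Our Contributions

The *failure probability of an algorithm at level $R$* is the supremum, over inputs, of $\Pr[\mathrm{OPT}>R\cdot\mathrm{ALG}]$. Let $\delta^*(R)$ be its infimum over all randomized online algorithms. Our main result (Theorems 2.2 and 3.5) is that, for all sufficiently large $R$,
$$R\ln R-6\sqrt{R\ln R}\;\le\;\frac1{\delta^*(R)}\;\le\;R\ln R+2\sqrt R+3 .$$
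Hence the best ratio that can be guaranteed with probability $1-\delta$ is $(1+o(1))/(\delta\ln(1/\delta))$.

The algorithm picks one of about $R\ln R$ deterministic algorithms. On every input, *all but at most one* of them are $R$-competitive. Each of them evaluates the objective once per arriving set. The lower bound holds for disjoint sets and unlimited computation. So overlaps between sets affect neither the leading constant of $1/\delta^*(R)$ nor its term of order $R$.

The expression $R\ln R$ has the following explanation. Suppose that the algorithm holds a set that fills the budget, while many light and cheap sets arrive. It must give up the expensive set before the optimum grows by a factor of $R$. Once it does so, it is not $R$-competitive until the optimum has grown by a further factor of about $1+1/R$. There is room for about $R\ln R$ disjoint periods of this kind. The algorithm's task is to keep these periods disjoint on every input, although sets overlap and new expensive sets may force it to start over any number of times.

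The same method gives three further results.

- *Expectation versus reliability.* For sufficiently large $\rho$ and $R$, the optimal failure probability at level $R$ among algorithms with $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/\rho$ is $\Theta(1/(R\min\{\rho\ln\rho,\ln R\}))$ (Theorems 2.6 and 4.2).
- *The expected ratio.* On inputs with $\min\{\Delta,\frac1{1-r}\}\le D$, the optimal worst-case value of $\mathbb E[\mathrm{OPT}/\mathrm{ALG}]$ is $(1+o(1))\ln D/\ln\ln D$ as $D\to\infty$. For each fixed $\varepsilon>0$, an algorithm that knows neither $\Delta$ nor $r$ is asymptotically within a factor $1+\varepsilon$ of this value (Theorems 2.7 and 4.4).
- *Bounded parameters.* The failure probability at level $R$ remains $\Omega(1/(R\ln R))$ when $\Delta$ and $\frac1{1-r}$ are both at most $6R+2$. It drops to zero when one of them is at most $R/20$ (Theorems 2.5 and 5.1).

Section 5 also addresses two questions from the conclusion of [17]. Let $w(U)$ be the total weight of the ground set. If $w(U)$ is known in advance, one deterministic algorithm has ratio $O(\min\{\Delta,\frac1{1-r},\sqrt{w(U)}\})$. If it is not known, no deterministic algorithm has ratio $o(w(U))$.

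### 1.2 Related Work

For unit costs, Saha and Getoor [18] gave a 4-competitive algorithm. Buchbinder, Feldman and Schwartz [2] and Chan et al. [3] treated monotone submodular objectives under a cardinality constraint. Chan, Jiang, Tang and Wu [4] considered packing constraints. For one budget their deterministic algorithm is $O(1/(1-r)^2)$-competitive.

ROK was introduced by Iwama and Taketomi [9], and with general values it has no competitive deterministic algorithm [10]. Han, Kawase and Makino [8] and Cygan, Jeż and Sgall [6] achieved ratio 2 in expectation by tossing a single coin. We know of no earlier algorithm, for ROK with general values or for OBMC, that was shown to have a bounded ratio with probability greater than $1/2$ on unrestricted inputs.

The distribution of the gain of a randomized online algorithm was studied for call control by Leonardi et al. [14]. Komm et al. [11] converted guarantees in expectation into guarantees with high probability for a class of minimization problems. Their failure probability vanishes as the optimum grows, which Theorem 2.2 rules out for OBMC. Dinitz et al. [7] studied ski rental under tail constraints, and further work on risk in online computation includes [5, 1, 12].

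We use several earlier ideas. Marginal values with respect to everything that was ever accepted appear in [3]. Admitting an item when it increases the accumulated value by a fixed factor, and keeping a suffix of the admitted items, is the method of Kuhnle [13]. Budgeted versions appear in Li et al. [15] and Pham et al. [16], and the latter also sets aside the items that cost more than half the budget. Lemma 3.1 and Claim 3.2 are variants of their analyses. Drawing a threshold uniformly on a logarithmic scale is a standard device.

Our hard inputs start from those of [17], in which one expensive set is followed by singletons. The new ingredients are the switching rule, the confinement of its failures to a short interval of thresholds, and the interleaved input that yields the sharp lower bound.

### 1.3 The Model

We follow the notation of [17]. Each element $u$ of the ground set $U$ has weight $w(u)\ge1$. The budget is 1, and each arriving set $S$ is nonempty and has cost $c(S)\in(0,1]$. For a collection $\mathcal C$, we write $c(\mathcal C)$ for its total cost and $w(\mathcal C)$ for the weight of its union. Let $\Delta\triangleq\max_S w(S)$ and $r\triangleq\max_S c(S)$, and read $1/0$ as $\infty$.

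We write ALG for the weight covered by the algorithm at the end of the input, OPT for the offline optimum, and $X\triangleq\mathrm{OPT}/\mathrm{ALG}$. The adversary is oblivious: the input does not depend on the random choices of the algorithm. A guarantee on $X$ therefore applies to each fixed prefix of the input. It does not apply to all prefixes simultaneously, and Lemma 2.1 shows that this is unavoidable.

Our upper bounds use only that $w(\cdot)$ is a monotone submodular function of the collection, with $w(\emptyset)=0$. They hold for any such objective whose value can be queried on collections of items that have arrived, including discarded ones. In that setting, bounds involving $\Delta$ assume that every item has value at least 1, and $w(U)$ stands for an upper bound on the objective.

## 2 Randomized Lower Bounds

All inputs in this section consist of pairwise disjoint sets, so the bounds apply to ROK.

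### 2.1 Unrestricted Inputs

Fix $R\ge9$ and a positive integer $k$. Define
$$K\triangleq\lceil k\sqrt R\rceil,\qquad M\triangleq\lceil(R+1)k\rceil+K,\qquad N\triangleq M+2k .$$
Note that $N\le(R+\sqrt R+3)k+2\le2Rk$.

All elements have unit weight. There are $N$ singletons $s_1,\dots,s_N$ and $K$ *blocks* $B_1,\dots,B_K$ of $k$ elements each. Their costs are
$$c(s_j)=2^{\,j-N-2},\qquad c(B_i)=1-\sum_{j<i}c(s_j),$$
and they arrive in the order
$$B_1,s_1,B_2,s_2,\dots,B_K,s_K,s_{K+1},\dots,s_N .$$
The singletons cost less than $1/2$ in total, so no two blocks fit together. Block $B_i$ fits together with $s_1,\dots,s_{i-1}$, but not with any $s_j$ for $j\ge i$.

Let $I_j$ be the prefix that ends with $s_j$, and let *time $j$* be the moment after $s_j$ is processed. The optimum of $I_j$ is at least
$$o_j\triangleq\max\{\,j,\;k+\min\{j,K\}-1\,\}.$$
The numbers $o_j$ are nondecreasing and at least $k$. The next lemma shows that every deterministic algorithm fails on a substantial set of prefixes.

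**Lemma 2.1.** *Given a deterministic algorithm, let $F$ be the set of times $j$ at which it covers less than $o_j/R$. Then $\sum_{j\in F}1/o_j\ge1/R-1/k$.*

*Proof.* Let $z_j$ be the number of singletons held at time $j$. There are two cases.

- $z_t\ge o_t/R$ for some $t$.

  Take the least such $t$. Suppose that $s_j$, with $j<t$, is held at time $t$. Then it was held at time $j$, when it conflicted with every block that had arrived. So the algorithm covered only $z_j<o_j/R$ at time $j$, and $j\in F$. There are at least $z_t-1$ such indices, and hence
  $$\sum_{j\in F}\frac1{o_j}\ge\frac{z_t-1}{o_t}\ge\frac1R-\frac1k .$$

- $z_j<o_j/R$ for every $j$.

  Let $M\le j\le N$, so that $o_j=j$. If no block is held at time $j$, then $j\in F$. If a block is held, then every singleton held has index less than $K$, and was therefore held at time $K$. The algorithm then covers at most $k+z_K<k+(k+K)/R\le j/R$, and again $j\in F$. Hence the sum is at least $2k/N\ge1/R$. □

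**Theorem 2.2.** *For every $R\ge9$, the failure probability at level $R$ of any randomized online algorithm is at least $1/(R\ln R+2\sqrt R+3)$.*

*Proof.* Let $\delta$ be the failure probability. Apply Lemma 2.1 to each outcome of the random choices. Since $\Pr[j\in F]\le\delta$ for every $j$,
$$\frac1R-\frac1k\;\le\;\delta\sum_{j=1}^N\frac1{o_j}\;\le\;\delta\left(\frac1k+\ln\Big(1+\frac Kk\Big)+\ln\frac NK\right).$$
As $k\to\infty$, the expression in parentheses tends to
$$\ln(1+\sqrt R)+\ln\frac{R+\sqrt R+3}{\sqrt R}\;\le\;\ln R+\frac2{\sqrt R}+\frac3R ,$$
and the theorem follows. □

### 2.2 Inputs with Bounded Parameters

The remaining lower bounds use a second input. Fix integers $k\ge2$ and $h\ge1$. Let $q\triangleq1+1/k$, and let $N$ now be the largest integer with $q^N\le k$. The input consists of singletons $B,s_1,\dots,s_N$, in this order, where
$$w(B)=k,\quad c(B)=1-\frac1{hk+1},\qquad w(s_j)=q^j,\quad c(s_j)=\frac1{hk}.$$
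Thus $B$ conflicts with every $s_j$. Moreover, $\Delta=k$, $\frac1{1-r}=hk+1$, and $w(U)\le(k+1)^2$.

Let $\mathrm{OPT}_j$ and $X_j$ be the optimum and the ratio on the prefix that ends with $s_j$, and let $u_j\triangleq kq^j/\mathrm{OPT}_j$. Let $T$ be the first index $j$ such that $B$ is not held after $s_j$ is processed, with $T=\infty$ if there is none.

**Claim 2.3.** *We have $u_j\le e$ for all $j$, and $u_j\le1/(1-2^{-h})$ for $j\ge hk$. Furthermore,*
$$X_j\ge\frac{q^j}{e}\quad\text{if }j<T,\qquad\qquad X_j\ge\frac{k}{u_j\,(j-T+1)}\quad\text{if }j\ge T .$$

*Proof.* Recall that $2\le q^k\le e$. If $j\le k$, then $B$ alone has weight at least $kq^j/e$. If $j>k$, then the last $k$ sets have at least this weight. If $j\ge hk$, then the last $hk$ sets fit together and have weight $kq^{j+1}(1-q^{-hk})\ge kq^j(1-2^{-h})$.

For $j<T$ the algorithm holds only $B$. For $j\ge T$ it holds only sets among $s_T,\dots,s_j$, each of weight at most $q^j$. □

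For $2\le b\le k/2$, let $J(b)$ be the least $j$ with $q^j\ge b$. Then $J(b)\le N$ and $J(b)\le(k+1)\ln b+1$.

**Lemma 2.4.** *Let $R\ge1$ and $k\ge6R$. If $\Pr[X_j>R]\le\delta$ for every $j$, then $\Pr[T\le J(b)]=O(\delta R\ln b)$.*

*Proof.* Let $\ell=\lfloor k/(3R)\rfloor\ge k/(6R)$. If $j-\ell<T\le j$, then $X_j\ge k/(e\ell)>R$ by Claim 2.3. So each such interval contains $T$ with probability at most $\delta$. The set $\{1,\dots,J(b)\}$ is covered by $\lceil J(b)/\ell\rceil=O(R\ln b)$ such intervals with $j\le J(b)$. □

**Theorem 2.5.** *For $R\ge2$, every randomized online algorithm has failure probability $\Omega(1/(R\ln R))$ at level $R$, even on inputs in which $\Delta$, $\frac1{1-r}$ and $\sqrt{w(U)}$ are all at most $6R+2$.*

*Proof.* Take $h=1$, $k=\lceil6R\rceil$ and $J=J(3R)$, and let $\delta$ be the failure probability. If $T>J$, then $X_J\ge3R/e>R$. Hence $1-\delta\le\Pr[T\le J]=O(\delta R\ln R)$. □

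**Theorem 2.6.** *For $R,\rho\ge2$, every online algorithm that is $\rho$-competitive in expectation has failure probability $\Omega(1/(R\min\{\rho\ln\rho,\ln R\}))$ at level $R$.*

*Proof.* Take $h=1$, $k\ge\max\{6R,12\rho\}$ and $J=J(6\rho)$. We always have $1/X_J\le1$, and $1/X_J\le1/(2\rho)$ when $T>J$. Since $\mathbb E[1/X_J]\ge1/\rho$, it follows that $\Pr[T\le J]\ge1/(2\rho)$. By Lemma 2.4 the failure probability is $\Omega(1/(R\rho\ln\rho))$. The other term of the minimum comes from Theorem 2.5. □

**Theorem 2.7.** *For every randomized online algorithm there is an input with $\Delta\le D$ and $\frac1{1-r}\le D$ on which $\mathbb E[X]\ge(1-o(1))\ln D/\ln\ln D$, as $D\to\infty$. The algorithm may depend on $D$.*

*Proof.* Take $h=\lceil\sqrt{\ln\ln D}\rceil$, $k=\lfloor(D-1)/h\rfloor$ and $J=J(\ln k)$. Then $\ln k=(1-o(1))\ln D$. For large $D$ we have $q^{J+k}\le2e\ln k\le k$, so $J+k\le N$.

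Let $\xi=\max_j\mathbb E[X_j]$. We may assume that $\xi\le\ln k/\ln\ln k$. By Claim 2.3 and Markov's inequality, $\Pr[T>J]\le e\xi/\ln k=o(1)$. If $T\le J$, then Claim 2.3 gives
$$\sum_{j=1}^{J+k}u_jX_j\;\ge\;\sum_{i=1}^k\frac ki\;\ge\;k\ln k .$$
On the other hand,
$$\sum_{j=1}^{J+k}u_j\;\le\;ehk+\frac{J+k}{1-2^{-h}}\;\le\;(1+o(1))\,k\ln\ln k .$$
Taking expectations yields $\xi\ge(1-o(1))\ln k/\ln\ln k$. □

## 3 $O\big(\frac1{\delta\log(1/\delta)}\big)$-competitive Algorithm

In this section we define a family of deterministic algorithms and show that a random member of it matches Theorem 2.2. Roughly speaking, each member compares the heaviest expensive set with a running estimate of what the cheap sets are worth. It holds the expensive set while the quotient of the estimate and that set's weight is below its own threshold, and otherwise it collects cheap sets. All members compute the same estimate, regardless of what they hold. This is what keeps their failures apart.

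**Definitions and notations.** A set is *large* if its cost exceeds $1/2$, and *small* otherwise. A large set is a *record* if it is heavier than all earlier large sets. Let
$$d(S)\triangleq\min\Big\{w(S),\frac1{1-c(S)}\Big\},\qquad\text{so that}\qquad 1\le d(S)\le\min\Big\{\Delta,\frac1{1-r}\Big\}.$$

The algorithm has two parameters: a number $\lambda>1$ and a nondecreasing function $\mu:[1,\infty)\to(0,\infty)$. The function $\mu$ is constant except in Theorem 4.4. We write $g\triangleq1-\lambda^{-1/2}$. The algorithm maintains the following variables.

- $\mathcal A$ is a list of small sets, called *admitted*, and $x=w(\mathcal A)$. This list is only bookkeeping, and it may contain sets that the algorithm does not hold.
- $V$ is the weight of the latest record, and $d$ is the largest value of $d(S)$ over the records so far.
- $\theta=\mu(d)$, and $\tau=\theta V$ is the *threshold*.
- $\mathcal H$ is empty or consists of one record. The *window* $\mathcal W$ is a suffix of $\mathcal A$.

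The collection held by the algorithm is $\mathcal H\cup\mathcal W$.

### 3.1 The Algorithm

Initially $\mathcal A$, $\mathcal H$ and $\mathcal W$ are empty, $x=V=\tau=0$, and $d=1$.

**Algorithm 1: Switch$(\lambda,\mu)$**; handling of an arriving set $S$.

```
 1  if c(S) > 1/2 then
 2      if w(S) > V then
 3          V ← w(S);  d ← max{d, d(S)};  θ ← μ(d);  τ ← θ·V
 4          if x < τ then { H ← {S};  W ← ∅ }
 5  else if w(A ∪ {S}) > λ^c(S) · x then
 6      append S to A and to W;  x ← w(A)
 7      if H ≠ ∅ and c(H ∪ W) > 1 then
 8          if x < τ then W ← ∅
 9          else H ← ∅
10      while c(W) > 1 do remove the oldest set from W
```

A set enters $\mathcal H\cup\mathcal W$ only when it arrives, and $c(\mathcal H\cup\mathcal W)\le1$ at the end of every step. So **Switch** is a legal online algorithm.

We call an assignment $\mathcal W\leftarrow\emptyset$ (Line 4 or 8) a *reset*, and a removal in Line 10 a *trim*. A trim removes cost at most $1/2$ from a window of cost more than 1. Hence $c(\mathcal W)>1/2$ from any trim until the next reset.

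The values $x$, $V$, $d$, $\theta$ and $\tau$ never decrease. Observe also that *$x$, $V$ and $d$ do not depend on $\mu$*.

### 3.2 Competitive Analysis

The statements below hold after every step. We first bound the optimum.

**Lemma 3.1.** $\mathrm{OPT}\le V+\lambda x$.

*Proof.* An optimal collection contains at most one large set, whose weight is at most $V$. Let $S$ be a small set that was not admitted. When $S$ arrived, its marginal weight with respect to $\mathcal A$ was at most $(\lambda^{c(S)}-1)x\le(\lambda-1)c(S)x$, by convexity. Since then the marginal weight has not increased and $x$ has not decreased. So the small sets of the optimal collection, together with $\mathcal A$, cover weight at most $x+(\lambda-1)x$. □

Let $y\triangleq w(\mathcal A\setminus\mathcal W)$ be the weight covered by the admitted sets that precede the window.

**Claim 3.2.** $\mathrm{ALG}\ge x-y\ge(1-\lambda^{-c(\mathcal W)})\,x$.

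*Proof.* By subadditivity, $\mathrm{ALG}\ge w(\mathcal W)\ge x-y$. The window is a suffix of $\mathcal A$, so applying the test of Line 5 to its sets in order gives $x\ge\lambda^{c(\mathcal W)}y$. □

The next lemma bounds the gain in terms of the current values of $x$, $V$ and $\tau$ only, however often the algorithm has switched in the past.

**Lemma 3.3.**

1. *If $x<\tau$, then the latest record is held, and so $\mathrm{ALG}\ge V$.*
2. *In all cases, $\mathrm{ALG}\ge\min\{x-\tau,\;gx\}$.*

*Proof.* Suppose that $x<\tau$. When the latest record was processed, $\tau$ received its present value and $x$ was no larger than it is now. So the record was taken in Line 4. Since then $x<\tau$ has held throughout, and Line 9 was not executed. This proves (1).

For (2), we show that at all times $y\le\tau$ or $c(\mathcal W)>1/2$. Initially $y=\tau=0$. Line 3 does not decrease $\tau$. Line 6 leaves $y$ unchanged and increases $c(\mathcal W)$. After a reset we have $y=x<\tau$, and after a trim we have $c(\mathcal W)>1/2$. Statement (2) now follows from Claim 3.2. □

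If $V=0$, then $\tau=0$, and Lemmas 3.1 and 3.3 give
$$X\le\lambda/g .\tag{1}$$
If $V>0$, define $z\triangleq1+x/V$. This number does not depend on $\mu$, and
$$\mathrm{OPT}\le\lambda zV,\qquad x-\tau=(z-1-\theta)V .\tag{2}$$
We can now show that the algorithm fails only when $1+\theta$ lies just below $z$.

**Lemma 3.4.** *Suppose that $V>0$ and $R\ge\max\{\lambda(1+\theta),\;(\lambda+1/\theta)/g\}$. If $X>R$, then*
$$\Big(1-\frac\lambda R\Big)z<1+\theta\le z .$$

*Proof.* If $x<\tau$, then $X\le1+\lambda\theta\le R$ by Lemmas 3.1 and 3.3(1). Hence $x\ge\tau$, that is, $1+\theta\le z$. It follows that $V\le x/\theta$, and so
$$\mathrm{OPT}\le(\lambda+1/\theta)x\le R\cdot gx .$$
Since $\mathrm{ALG}<\mathrm{OPT}/R$, Lemma 3.3(2) forces $x-\tau<\mathrm{OPT}/R$. By (2), this gives $z-1-\theta<\lambda z/R$. □

**Theorem 3.5.** *For every sufficiently large $R$ there are $m\ge R\ln R-6\sqrt{R\ln R}$ deterministic online algorithms such that, on every input, at most one of them has $X>R$. Running one of them chosen uniformly at random gives failure probability at most $1/m$ at level $R$.*

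*Proof.* Let
$$\varepsilon=\frac1{\sqrt{R\ln R}},\qquad\lambda=1+\varepsilon,\qquad a=\frac4{\varepsilon R},\qquad\beta=\frac1{1-\lambda/R}.$$
For every integer $j\ge0$ with $(1+a)\beta^j\le R/\lambda$, define $\theta_j$ by $1+\theta_j=(1+a)\beta^j$. The $j$th algorithm is **Switch** with parameter $\lambda$ and the constant function $\mu\equiv\theta_j$.

For large $R$ we have $g\ge\varepsilon/3$ and $\varepsilon R\ge12\lambda$. Therefore
$$gR\;\ge\;\frac{\varepsilon R}4+\lambda\;=\;\frac1a+\lambda\;\ge\;\frac1{\theta_j}+\lambda .$$
If $V=0$, then none of the algorithms fails, by (1). Otherwise Lemma 3.4 applies to each of them, with the same $z$. The interval $(z/\beta,z]$ contains at most one of the numbers $1+\theta_j$, so at most one algorithm fails.

It remains to count the algorithms. Since $\ln\beta\le\beta-1=\lambda/(R-\lambda)$, their number satisfies
$$\begin{aligned}
m&\ge\frac1{\ln\beta}\,\ln\frac R{\lambda(1+a)}\\
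&\ge(R-\varepsilon R-1)(\ln R-\varepsilon-a)\\
&\ge R\ln R-(\varepsilon R+1)\ln R-(\varepsilon+a)R\\
&=R\ln R-(5+o(1))\sqrt{R\ln R}.
\end{aligned}$$
□

Theorems 2.2 and 3.5 together give the following.

**Corollary 3.6.** *Let $R(\delta)$ be the infimum of the ratios that can be guaranteed with probability at least $1-\delta$ on every input. For both OBMC and ROK, as $\delta\to0$,*
$$R(\delta)\ln R(\delta)=\frac1\delta\pm O\Big(\frac1{\sqrt\delta}\Big).$$

## 4 Algorithms with Guarantees in Expectation

In this section the threshold is drawn from a continuous distribution. Let $L(\cdot)\ge1$ be a nondecreasing function. Algorithm **RandSwitch**$(\lambda,L)$ draws $Y$ uniformly from $[0,1]$, once, and runs **Switch** with
$$\mu(d)=2e^{Y L(d)}-1 .$$
This function is nondecreasing and at least 1. Fix an input, and write $L$ for the final value of $L(d)$, which does not depend on $Y$. Then $\ln(1+\theta)$ is uniform on an interval of length $L$.

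**Lemma 4.1.** *Let $R_0\triangleq\max\{2\lambda e^L,(1+\lambda)/g\}$. For every $R\ge R_0$,*
$$\Pr[X>R]\le\frac{\lambda}{L\,(R-\lambda)} .$$

*Proof.* If $V=0$, the probability is zero by (1). Otherwise Lemma 3.4 applies to every outcome of $Y$. It shows that $X>R$ only if $\ln(1+\theta)$ lies in a fixed interval of length $-\ln(1-\lambda/R)\le\lambda/(R-\lambda)$. □

We first match Theorem 2.6.

**Theorem 4.2.** *For all sufficiently large $\rho$ and $R$ there is an online algorithm that is $\rho$-competitive in expectation and has failure probability $O(1/(R\min\{\rho\ln\rho,\ln R\}))$ at level $R$.*

*Proof.* Run **RandSwitch** with $\lambda=4$, so that $g=1/2$, and with a constant $L\ge4$. Let $t=L/\ln L$. We claim that $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/(32t)$. For $V=0$ this follows from (1). Otherwise $\mathrm{OPT}\le4zV$, and there are two cases.

- $z\le4t$.

  With probability $1-\ln(2t)/L\ge1/2$ we have $1+\theta>4t\ge z$. In this event $x<\tau$, so $\mathrm{ALG}\ge V\ge\mathrm{OPT}/(16t)$.

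- $z>4t$.

  With probability $(\ln t)/L$ we have $1+\theta\le2t<z/2$. This probability is at least $1/(2t)$, because $t\ge\sqrt L$. In this event $x\ge x-\tau\ge zV/2$, so Lemma 3.3(2) gives $\mathrm{ALG}\ge zV/4\ge\mathrm{OPT}/16$.

This proves the claim. Now take $L=\min\{(\rho\ln\rho)/64,\;\ln(R/8)\}$. For large $\rho$ and $R$ we have $L\ge4$. Since $L/\ln L$ is increasing in this range, we also have $32t\le\rho$. Finally, $R_0=8e^L\le R$, so Lemma 4.1 bounds the failure probability by $4/(L(R-4))$. □

The tail bound of Lemma 4.1 is not integrable. To bound $\mathbb E[X]$ we also need a bound on $X$ that holds for every outcome. The next lemma uses the fact that a record is abandoned for small sets only when the window no longer fits beside it.

**Lemma 4.3.** *If $V>0$ and $\theta\ge1$, then* **Switch** *satisfies $X\le2(1+\lambda)\,\theta d/g$.*

*Proof.* If $x<\tau$, then $X\le1+\lambda\theta$ and we are done. Otherwise $V\le x$, so $\mathrm{OPT}\le(1+\lambda)x$. It then suffices to prove that
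$$x\le\frac{2\theta d}g\cdot\mathrm{ALG}.\tag{3}$$
If $y=0$ or $c(\mathcal W)>1/2$, then $\mathrm{ALG}\ge gx$ by Claim 3.2, and (3) holds.

So assume that $y>0$ and $c(\mathcal W)\le1/2$. Then there has been a reset, and there has been no trim since the last reset. At the end of the step of that reset we had $x<\tau$. By Lemma 3.3(1), the algorithm then held the latest record, which we call $S$. The present value of $y$ is the value of $x$ at that time, and $\theta$ has not decreased. Thus $y<\theta\,w(S)$, and Claim 3.2 gives
$$x\le\theta\,w(S)+\mathrm{ALG}.\tag{4}$$

If $S$ is still held, then $\mathrm{ALG}\ge w(S)$, and (4) implies (3).

Otherwise $S$ was dropped in Line 9, because replacing it in Line 4 would have been another reset. At that moment $c(\mathcal W)>1-c(S)$, and no set has left the window since. This has two consequences.

- The window is nonempty, so $\mathrm{ALG}\ge1$. By (4), $x\le2\theta\,w(S)\cdot\mathrm{ALG}$.
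- The function $s\mapsto1-\lambda^{-s}$ is concave and $1-c(S)<1/2$. By Claim 3.2, $\mathrm{ALG}\ge2g\,(1-c(S))\,x$.

Together they give $x\le(2\theta\,d(S)/g)\cdot\mathrm{ALG}$. Since $d(S)\le d$, this proves (3). □

**Theorem 4.4.** *For every $\varepsilon>0$ there is a randomized online algorithm, with no advance knowledge of the input, that has the following property for all sufficiently large $D$. On every input with $\min\{\Delta,\frac1{1-r}\}\le D$,*
$$\mathbb E[X]\le(1+\varepsilon)\frac{\ln D}{\ln\ln D}.$$

*Proof.* Choose $\eta\in(0,1)$ with $\frac{1+\eta}{1-\eta}<1+\varepsilon$. Run **RandSwitch** with $\lambda=1+\eta$ and $L(d)=\max\{1,(1-\eta)\ln\ln d\}$, where $L(1)=1$. By (1) we may assume that $V>0$.

By Lemma 4.3, $X$ never exceeds $Q\triangleq4(1+\lambda)e^Ld/g$. Since $R_0-\lambda\ge1$, Lemma 4.1 gives
$$\mathbb E[X]\;\le\;R_0+\int_{R_0}^{Q}\frac{\lambda}{L\,(R-\lambda)}\,\mathrm dR\;\le\;R_0+\frac\lambda L\ln Q .$$
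The right-hand side is a function of $d$ that is bounded on bounded intervals. As $d\to\infty$ we have $R_0=O((\ln d)^{1-\eta})$ and $\ln Q=(1+o(1))\ln d$, so it equals
$$\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{\ln d}{\ln\ln d}.$$
The theorem follows because $d\le D$ and $\ln d/\ln\ln d$ is eventually increasing and unbounded. □

## 5 $O(\min\{\Delta,\frac1{1-r}\})$-competitive Deterministic Algorithm

The bounds in terms of $\Delta$ and $r$ in [17] come from two different algorithms. By Lemma 4.3, a single member of our family attains both, up to constant factors.

**Theorem 5.1.** **Switch** *with $\lambda=4$ and $\mu\equiv1$ is $20\min\{\Delta,\frac1{1-r}\}$-competitive. If $w(U)$ is known in advance, there is a deterministic $20\min\{\Delta,\frac1{1-r},\sqrt{w(U)}\}$-competitive algorithm.*

*Proof.* By (1) and Lemma 4.3 we have $X\le20d$, which proves the first statement.

For the second we adapt a rule from [17]. If a set $S$ with $d(S)\ge\sqrt{w(U)}$ arrives, we hold $S$ alone until the end. In that case $X\le\sqrt{w(U)}\le d(S)\le\min\{\Delta,\frac1{1-r}\}$. If no such set arrives, then $d\le\sqrt{w(U)}$, and the bound $X\le20d$ applies. □

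The assumption that $w(U)$ is known cannot be removed.

**Theorem 5.2.** *Let $\psi(n)=o(n)$. No deterministic online algorithm without advance knowledge of the ground set is $\psi(w(U))$-competitive, even for disjoint sets and unit weights.*

*Proof.* Choose $k$ such that $\psi(n)<n/2$ for all $n\ge k$. Present a set $B$ with $k$ elements and cost 1, followed by singletons $s_1,s_2,\dots$ with $c(s_j)=2^{-j}$. The prefix that ends with $s_j$ is an input on $n=k+j$ elements, and its optimum is $\max\{k,j\}\ge n/2$.

Suppose that $B$ is not held after some $s_j$, and take the first such $j$. The algorithm then covers at most one element, so its ratio is at least $n/2>\psi(n)$. If instead $B$ is always held, then the ratio is at least $j/k$, which exceeds $\psi(k+j)$ for large $j$. □

## 6 Conclusion

We have determined, up to lower-order terms, the best competitive ratio that can be guaranteed for OBMC and ROK with probability close to 1. One family of threshold algorithms attains it. The same family attains the optimal trade-off with the ratio in expectation, up to constant factors, and the asymptotically optimal value of $\mathbb E[\mathrm{OPT}/\mathrm{ALG}]$.

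Two questions remain. Our bounds place $1/\delta^*(R)-R\ln R$ between $-O(\sqrt{R\ln R})$ and $O(\sqrt R)$, and we do not know its order or its sign. Also, our results are sharp only as $\delta\to0$. For a fixed probability, such as $2/3$, the optimal ratio is open, and it may well differ between OBMC and ROK.
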